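\documentclass[12pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsfonts,amsmath,amssymb,amsthm,mathtools,dsfont,xcolor,hyperref}
\usepackage[shortlabels]{enumitem}

\hypersetup{colorlinks,linkcolor={red!50!black},citecolor={blue!50!black}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathds 1}
\renewcommand{\P}{\mathds P}
\newcommand{\E}{\mathds E}
\newcommand{\R}{\mathds R}
\newcommand{\N}{\mathds N}
\renewcommand{\O}{\mathcal O}
\newcommand{\e}{\mathrm e}
\renewcommand{\d}{\,\mathrm d}
\newcommand{\Pois}{\mathsf{Pois}}
\newcommand{\toP}{\xrightarrow{\P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}

\numberwithin{equation}{section}

\title{Supported Pareto points in growing dimensions}
\author{Claude}
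\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Among $n$ independent uniform points in the unit cube of dimension $d_n$, the last non-Pareto points disappear at $d_n=\frac2{\log2}\log n+\O(1)$, where their number is asymptotically Poisson. We determine how far this result extends if a point is required to be not only Pareto but $p$-supported, that is, the unique minimizer of a weighted $\ell_p$-norm over the sample. In the critical dimension, the Poisson limit is preserved if and only if
\[p-\tfrac{2}{|\log\log2|}\log\log n\to\infty.\]
When this difference converges, the number of Pareto points that are not $p$-supported has an explicit Poisson limit.

For fixed $p$, the coefficient $\frac2{\log2}$ has to be increased, and we show that the required increase is asymptotic to $2\e^{1-\gamma}(\log2)^{p/2-2}$ as $p\to\infty$, where $\gamma$ is Euler's constant. No fixed increasing transformation of the coordinates, used in place of the $p$th power, attains $\frac2{\log2}$. For $p=1$ we find the exact coefficient, which is approximately $9.17$.
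\end{abstract}

\section{Introduction and overview}

Let $X_1,\ldots,X_n$ be distinct points of $(0,1)^d$, and let $X_{ik}$ be the $k$th coordinate of $X_i$. We write $\preceq$ for the coordinatewise order. The point $X_i$ is \emph{Pareto} if $X_j\preceq X_i$ holds for no $j\ne i$. By a \emph{scale} we mean a strictly increasing function $\varphi\colon(0,1)\to\R$. We call $X_i$ \emph{$\varphi$-supported} if there are weights $w_1,\ldots,w_d\ge0$ such that
\[\sum_{k=1}^dw_k\varphi(X_{ik})<\sum_{k=1}^dw_k\varphi(X_{jk})\qquad\text{for all }j\ne i.\]
For $\varphi(t)=t^p$, $p>0$, we say \emph{$p$-supported}. Every supported point is Pareto, but not conversely. In multiobjective optimization, the $1$-supported points are those singled out by weighted sums of the objectives, while weighted maximum norms, which correspond to $p=\infty$, single out all Pareto points \cite{B76}. Taking a large finite $p$ is a classical way to close the gap \cite{G79,L96}. In game theory the same gap separates dominance by pure and by mixed strategies \cite{P84}, and its dependence on the scale is studied in \cite{B93,W16}.

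From now on the points are independent and uniformly distributed in the unit cube, and $K_{n,d}$ is the number of Pareto points. Put $\beta=\frac2{\log2}\approx2.885$. Bollob\'as and Brightwell \cite{BB95} showed that comparable pairs cease to exist at $d=\beta\log n+\O(1)$. Ilienko and Jin \cite[Theorem~2.1]{IJ26} proved that
\begin{equation}
\label{eq:IJ}
n-K_{n,d_n}\xrightarrow d\Pois(2^{-c})\qquad\text{if }d_n-\beta\log n\to c\in\R,
\end{equation}
and that $n-K_{n,d_n}$ tends in probability to $\infty$ if $c=-\infty$ and to $0$ if $c=\infty$. They also found the limiting spatial distribution of the non-Pareto points. The Gaussian and stable fluctuations below the threshold were subsequently described in \cite{BIJM26}. All these results concern the order alone. For supported points much less seems to be known. Mixed dominance in random games is discussed in \cite[Section~6]{ARY21}, but we know of no earlier determination of the corresponding critical dimension.

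We ask how far \eqref{eq:IJ} can be strengthened by replacing Pareto points with supported ones. A first answer comes from the usual comparison of norms. If $X_i$ is not $p$-supported, then the weights $w_k=X_{ik}^{-p}$ show that $X_j\preceq d^{1/p}X_i$ for some $j\ne i$. In the critical dimension, the factor $d^{1/p}$ has no effect on the number of such pairs when $p\gg d\log d$. Hence \eqref{eq:IJ} persists for $p\gg\log n\log\log n$.

The true requirement is exponentially weaker. Theorem~\ref{thm:1} shows that the transition takes place at
\[p_n=\alpha\log\log n+\O(1),\qquad\alpha=\frac2{|\log\log2|}\approx5.457.\]
Above this window, all Pareto points are $p_n$-supported with probability tending to one. Below it, the number of exceptions diverges. Inside it, this number is asymptotically Poisson and independent of the number of non-Pareto points.

For smaller exponents the critical dimension itself moves. By Theorem~\ref{thm:2}, for all large $p$, fixed or growing with $n$, it equals
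\[\bigl(\beta+(1+o(1))\Delta_p\bigr)\log n+\O(1),\qquad\Delta_p=2\e^{1-\gamma}(\log2)^{p/2-2},\]
where $\gamma$ is Euler's constant and $o(1)$ refers to $p\to\infty$. Power scales thus approach the constant $\beta$ exponentially fast. One might hope that a better scale attains it. Theorem~\ref{thm:3} rules this out for every scale that does not depend on $n$. For ordinary weighted sums the loss is large: by Theorem~\ref{thm:4}, the exact constant for $p=1$ is $\beta_1\approx9.17$. We do not determine the exact constant for any other fixed $p$.

The last result is also connected with stochastic geometry, since the $1$-supported points are the vertices of $\conv\{X_1,\ldots,X_n\}+[0,\infty)^d$. Analogues of \eqref{eq:IJ} for vertices of convex hulls were suggested in \cite{IJ26}. It is known that exponentially many random points can all be vertices; see \cite{BF88} for the ball, \cite{DT09} for Gaussian samples, and \cite{GGT21,BGP24} for wider classes of distributions. The Cram\'er transform, in terms of which $\beta_1$ is expressed, has been used for random polytopes in the cube since \cite{DFM92}. The standard union bound over a separating half-space does not give the right constant in our problem, and we replace it by a volume estimate.

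\section{Main results}

Let $N_{n,d}(\varphi)$ be the number of points that are not $\varphi$-supported, and write $N_{n,d}(p)$ when $\varphi(t)=t^p$. Then
\[L_{n,d}(p)=N_{n,d}(p)-(n-K_{n,d})\]
is the number of Pareto points that are not $p$-supported. The constants $\alpha$, $\beta$ and $\Delta_p$ are those defined above. The first theorem identifies the critical exponent in the critical dimension.

\begin{theorem}
\label{thm:1}
Let $d_n-\beta\log n\to c\in\R$ and $p_n>0$.
\begin{enumerate}[(i)]
\item If $p_n-\alpha\log\log n\to-\infty$, then $L_{n,d_n}(p_n)\toP\infty$.
\item If $p_n-\alpha\log\log n\to t\in\R$, then $\bigl(n-K_{n,d_n},L_{n,d_n}(p_n)\bigr)$ converges in distribution to a pair of independent Poisson random variables with means
\[2^{-c}\quad\text{and}\quad2^{-c}(\e^\tau-1),\qquad\text{where }\tau=2\e^{1-\gamma}(\log2)^{t/2-1}.\]
\item If $p_n-\alpha\log\log n\to\infty$, then $L_{n,d_n}(p_n)\toP0$.
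\end{enumerate}
\end{theorem}

As $d_n$ is an integer, the assumption on it can only be met along a subsequence. Here, as in \eqref{eq:IJ} and below, limits are taken along any subsequence on which the assumptions hold.

It follows that, in the critical dimension, $N_{n,d_n}(p_n)\xrightarrow d\Pois(2^{-c})$ if and only if $p_n-\alpha\log\log n\to\infty$. In that case the Pareto and the $p_n$-supported points coincide with probability tending to one, so the spatial limit in \cite[Theorem~2.2]{IJ26} carries over as well.

The second theorem describes the shift of the critical dimension. Constant sequences $(p_n)$ are allowed.

\begin{theorem}
\label{thm:2}
For every $\eps\in(0,1)$ there is $p_0$ such that the following holds for every sequence $p_n\ge p_0$.
\begin{enumerate}[(i)]
\item If $d_n-\bigl(\beta+(1-\eps)\Delta_{p_n}\bigr)\log n\to-\infty$, then $N_{n,d_n}(p_n)\toP\infty$.
\item If $d_n-\bigl(\beta+(1+\eps)\Delta_{p_n}\bigr)\log n\to\infty$, then $N_{n,d_n}(p_n)\toP0$.
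\end{enumerate}
\end{theorem}

Since $\Delta_p\to0$, fixed scales come arbitrarily close to $\beta$. The next lower bound shows that none of them reaches it. No regularity of the scale is assumed.

\begin{theorem}
\label{thm:3}
For every scale $\varphi$ there is $\beta'>\beta$ such that $N_{n,d_n}(\varphi)\toP\infty$ whenever $d_n-\beta'\log n\to-\infty$.
\end{theorem}

To state the result for weighted sums, let
\[I(x)=\sup_{\theta\in\R}\Bigl(\theta x-\log\int_0^1\e^{\theta z}\d z\Bigr)\]
be the Cram\'er transform of the uniform distribution, and set
\begin{equation}
\label{eq:beta1}
m(s)=\frac12+\int_0^{1/2}\e^{-sI(x)}\d x,\qquad\beta_1=\inf_{s>0}\frac{1+s}{-\log m(s)}.
\end{equation}

\begin{theorem}\
\label{thm:4}
\begin{enumerate}[(i)]
\item If $\limsup d_n/\log n<\beta_1$, then $N_{n,d_n}(1)\toP\infty$.
\item If $\liminf d_n/\log n>\beta_1$, then $N_{n,d_n}(1)\toP0$.
\end{enumerate}
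\end{theorem}

Numerical integration gives $\beta_1\approx9.17$, with the infimum attained near $s=1.2$. The half-space union bound corresponds to $s=1$, which gives about $9.23$. These decimal values are not used in the proofs.

\section{Proof of Theorems \ref{thm:1} and \ref{thm:2}}

Scales and powers act on vectors coordinatewise. We write $[d]=\{1,\ldots,d\}$ and abbreviate ``with probability tending to one'' to w.h.p. By the minimax theorem for the matrix $\bigl(\varphi(X_{jk})-\varphi(X_{ik})\bigr)_{j\ne i,\,k\in[d]}$, the point $X_i$ fails to be $\varphi$-supported if and only if
\begin{equation}
\label{eq:dual}
\sum_{j\ne i}\lambda_j\varphi(X_j)\preceq\varphi(X_i)\quad\text{for some probability vector }(\lambda_j)_{j\ne i}.
\end{equation}
This relation survives the deletion of a coordinate, so $N_{n,d}(\varphi)$ is stochastically non-increasing in $d$. By Jensen's inequality it also survives the composition of $\varphi$ with a concave increasing function. Hence $N_{n,d}(p)$ and $L_{n,d}(p)$ are non-increasing in $p$.

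The plan is to compare \eqref{eq:dual} with approximate dominance by a single point. For $h\ge0$, let
\[B_{ij}(h)=\{X_j\preceq\e^hX_i\},\qquad S_{n,d}(h)=\sum_{i\ne j}\one_{B_{ij}(h)}.\]
Define
\[q=\sqrt{\log2},\qquad\eta_p=\e^{1-\gamma}q^p,\qquad b_p=(\e p)^{1/p}\,\Gamma(1+1/p).\]
Then
\begin{equation}
\label{eq:bint}
\int_0^\infty\exp\Bigl(\frac{1-(z/y)^p}p\Bigr)\d z=yb_p,\qquad y>0,
\end{equation}
and, since $\Gamma(1+x)=1-\gamma x+\O(x^2)$,
\begin{equation}
\label{eq:bp}
b_p\to1,\qquad(qb_p)^p\sim p\,\eta_p,\qquad p\to\infty.
\end{equation}
We shall see that $N_{n,d}(p)$ behaves like $S_{n,d}(\eta_p)$, for the following reason. Near the critical dimension, almost all the weight in \eqref{eq:dual} sits on one point $X_j$, and the coordinates of $X_i$ then have density close to $2x$. The part of the cube below $X_i/q$ has volume roughly $\e^{-dq^2/2}=2^{-d/2}\approx1/n$, so further sample points appear only once $X_i$ is dilated by the factor $1/q$. Averaging many such points reduces this factor to $1/(qb_p)$. The remaining points can therefore take a total weight of about $(qb_p)^p$. This allows $X_j^p$ to exceed $X_i^p$ by a factor of about $1+p\,\eta_p$. Lemmas~\ref{le:upper} and~\ref{le:lower} prove the two directions of this comparison.

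We start with the counts $S_{n,d}(h)$. Put $\Lambda_n=n^22^{-d_n}$. Since $\P\bigl(B_{12}(h)\bigr)=(1-\e^{-h}/2)^d$,
\begin{equation}
\label{eq:ES}
\E S_{n,d_n}(h)=\Bigl(1-\frac1n\Bigr)\Lambda_n(2-\e^{-h})^{d_n}
=\Bigl(1-\frac1n\Bigr)\Bigl(1-\frac{\e^{-h}}2\Bigr)^{d_n-\beta(h)\log n},
\end{equation}
where
\begin{equation}
\label{eq:betah}
\beta(h)=\frac{-2}{\log(1-\e^{-h}/2)}=\beta+\frac{\beta^2}2h+\O(h^2),\qquad h\to0.
\end{equation}
Note that $\Delta_p=\beta^2\eta_p/2$. Throughout, $h_0=0.01$, and inside proofs we often write $d$ and $p$ for $d_n$ and $p_n$.

\begin{lemma}
\label{le:pois}
Let $\Lambda_n=\O(1)$. Then w.h.p.\ no two of the ordered pairs $(i,j)$, $i\ne j$, for which $B_{ij}(h_0)$ occurs have an index in common.

Moreover, let $C_n^1$ and $C_n^2$ be disjoint Borel subsets of $\{(x,y)\in[0,1]^{2d_n}\colon y\preceq\e^{h_0}x\}$, and let $S_n^a=\sum_{i\ne j}\one\{(X_i,X_j)\in C_n^a\}$. Then the total variation distance between $(S_n^1,S_n^2)$ and a pair of independent Poisson variables with the same means tends to zero.
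\end{lemma}

\begin{proof}
We follow the Stein--Chen argument of \cite{IJ26}. Write $B_{ij}=B_{ij}(h_0)$. We have
\[\P(B_{12}\mid X_1)\le\prod_{k}\e^{h_0}X_{1k},\qquad\P(B_{21}\mid X_1)=\prod_{k}(1-\e^{-h_0}X_{1k}),\]
and both products have second moment at most $\rho^d$, where $\rho=\e^{2h_0}/3$. Thus $\P(B_{12})^2\le\rho^d$. By conditioning and the Cauchy--Schwarz inequality, $\P(B_{ij}\cap B_{i'j'})\le\rho^d$ whenever the two pairs have exactly one index in common. Also, $\P(B_{12}\cap B_{21})=(1-\e^{-h_0})^d\le h_0^d$. As $2^{3/2}\rho<0.97$ and $d\to\infty$,
\begin{equation}
\label{eq:overlap}
n^3\rho^d+n^2h_0^d\le\Lambda_n^{3/2}\,0.97^d+\Lambda_n(2h_0)^d\to0.
\end{equation}
The first claim follows by the union bound.

For the second, we use \cite[Theorem~2]{AGG89}. Suppose that each indicator $Y_u$ in a finite family is independent of the indicators outside a neighborhood $\mathcal N_u\ni u$. The theorem states that the total variation distance between this family and a family of independent Poisson variables with the same means is at most
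\[4\sum_u\Bigl(\sum_{v\in\mathcal N_u}\E Y_u\,\E Y_v+\sum_{v\in\mathcal N_u\setminus\{u\}}\E Y_uY_v\Bigr).\]
Apply it to the indicators $\one\{(X_i,X_j)\in C_n^a\}$, two of them being neighbors if their pairs have a common index. Two indicators with the same ordered pair and different $a$ have zero product. Hence the bound is at most a constant multiple of \eqref{eq:overlap}.
\end{proof}

In the proofs of Lemmas~\ref{le:upper} and~\ref{le:lower}, ``for large $p$'' means for all $p$ above a bound that depends only on $\delta$.

\begin{lemma}
\label{le:upper}
For every $\delta\in(0,1)$ there is $p_0$ with the following property. If $p_0\le p_n\le6\log\log n$ and $\Lambda_n=\O(1)$, then w.h.p.
\[N_{n,d_n}(p_n)\le S_{n,d_n}(\e^{2\delta}\eta_{p_n}).\]
\end{lemma}

\begin{proof}
For a non-empty set $A\subset[d]$ and $j\ne i$, let
\[R_{ij}(A)=\frac1{\#A}\sum_{k\in A}\Bigl(\frac{X_{jk}}{X_{ik}}\Bigr)^p.\]
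For $r>0$, the indicator of $\{R_{ij}(A)\le r^p\}$ is at most
\[\prod_{k\in A}\exp\Bigl(\frac1p-\frac1p\Bigl(\frac{X_{jk}}{rX_{ik}}\Bigr)^p\Bigr).\]
Hence, by \eqref{eq:bint},
\begin{equation}
\label{eq:R}
\P\{R_{ij}(A)\le r^p\mid X_i\}\le\prod_{k\in A}rb_pX_{ik},
\end{equation}
where $A$ may depend on $X_i$.

Suppose that $X_i$ is not $p$-supported, and take $(\lambda_j)$ from \eqref{eq:dual}. Then $\sum_j\lambda_jR_{ij}(A)\le1$ for every non-empty $A$. This has two consequences.
\begin{enumerate}[(a)]
\item There is $j\ne i$ with $R_{ij}([d])\le1$.
\item Let $j\ne i$ and $r>1$. If $R_{il}(A)>r^p$ for all $l\notin\{i,j\}$, then $B_{ij}\bigl(H(r)\bigr)$ occurs, where $H(r)=-\frac1p\log(1-r^{-p})$.
\end{enumerate}
Indeed, in (b) we have $(1-\lambda_j)r^p\le1$, and so $(1-r^{-p})X_j^p\preceq\lambda_jX_j^p\preceq X_i^p$. We apply (b) twice, first with a crude value of $r$ and then with a sharp one.

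Let $r_1=1.01$, and let $F_1$ be the event that $R_{ij}([d])\le r_1^p$ and $R_{il}([d])\le r_1^p$ for some distinct $i,j,l$. For large $p$ we have $b_p\le1.01$. Since $2^{3/2}\cdot1.01^4/3<0.99$, \eqref{eq:R} gives
\[\P(F_1)\le n^3(r_1b_p)^{2d}3^{-d}\le\Lambda_n^{3/2}\,0.99^d\to0.\]
By (a) and (b), outside $F_1$ every $X_i$ that is not $p$-supported has a partner $j\ne i$ such that $B_{ij}(h_1)$ occurs, where $h_1=H(r_1)=\O(1.01^{-p})$.

Next, put
\[u=\frac\delta p,\qquad r_2=\frac{\e^{-u}}{qb_p},\qquad A_i=\{k\colon X_{ik}\le q\}.\]
As $q<1$, we have $r_2>1$ for large $p$. Let $F_2$ be the event that, for some $i\ne j$, the event $B_{ij}(h_1)$ occurs and
\begin{equation}
\label{eq:third}
A_i=\emptyset\quad\text{or}\quad R_{il}(A_i)\le r_2^p\ \text{ for some }l\notin\{i,j\}.
\end{equation}
Set $g(x)=\e^{-u}x/q$ for $x\le q$ and $g(x)=1$ for $x>q$. Given $X_i$, the events $B_{ij}(h_1)$ and \eqref{eq:third} are independent. The first has conditional probability at most $\e^{h_1d}\prod_kX_{ik}$. By \eqref{eq:R}, the second has conditional probability at most
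\[\min\Bigl\{1,\,n\prod_kg(X_{ik})\Bigr\}\le n^u\prod_kg(X_{ik})^u,\]
which is also valid when $A_i=\emptyset$. Therefore,
\[\P(F_2)\le n^{2+u}\e^{h_1d}\Bigl(\int_0^1xg(x)^u\d x\Bigr)^d.\]
For large $p$,
\[2\int_0^1xg(x)^u\d x=1-q^2\Bigl(1-\frac{\e^{-u^2}}{1+u/2}\Bigr)
=1-q^2\Bigl(\frac u2+\frac{3u^2}4+\O(u^3)\Bigr)\le2^{-(u+u^2)/2},\]
where we used $q^2=\log2$. Since $n^{2+u}=\Lambda_n^{1+u/2}2^{d+du/2}$ and $h_1$ is exponentially small in $p$, we obtain, for large $p$,
\[\P(F_2)\le\Lambda_n^{1+u/2}\e^{h_1d}2^{-du^2/2}\le\Lambda_n^{1+u/2}\exp\Bigl(-\frac{\delta^2d}{4p^2}\Bigr).\]
This tends to zero, because $d\ge\beta\log n-\O(1)$ and $p\le6\log\log n$.

Outside $F_1\cup F_2$, consider a point $X_i$ that is not $p$-supported and its partner $j$. Then \eqref{eq:third} fails, and (b) shows that $B_{ij}\bigl(H(r_2)\bigr)$ occurs. By \eqref{eq:bp}, $r_2^{-p}\sim\e^\delta p\,\eta_p$ as $p\to\infty$, so $H(r_2)\le\e^{2\delta}\eta_p$ for large $p$. The claim follows.
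\end{proof}

For the opposite inequality we have to construct the vector $(\lambda_j)$. We use truncated importance sampling, based on the principle that a sample can imitate another distribution once the logarithm of its size exceeds the relative entropy; see \cite{CD18}.

\begin{lemma}
\label{le:mix}
Let $\zeta$ be a random vector with density $f$ on $[0,1]^d$, and let $\psi_1,\ldots,\psi_d$ be non-negative Borel functions. Suppose that, for some $\delta\in(0,1)$, $v\ge1$ and $M>0$,
\[\P\{f(\zeta)>M\}\le\delta/5,\qquad\E\psi_k(\zeta)\le1,\qquad\E\psi_k(\zeta)^2\le v,\qquad k\in[d].\]
Let $Z_1,\ldots,Z_{n'}$ be independent and uniform in $[0,1]^d$. Then, with probability at least $1-25(d+1)vM/(\delta^2n')$, there is a probability vector $(\lambda_j)$ such that $\sum_j\lambda_j\psi_k(Z_j)\le\e^\delta$ for all $k\in[d]$.
\end{lemma}

\begin{proof}
Put $\xi=\delta/5$, $\psi_0=1$ and $\omega_j=f(Z_j)\one\{f(Z_j)\le M\}$. Then $\E\omega_j\ge1-\xi$, and for $k=0,\ldots,d$,
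\[\E\,\omega_j\psi_k(Z_j)\le1,\qquad\E\bigl(\omega_j\psi_k(Z_j)\bigr)^2\le Mv.\]
By Chebyshev's inequality, with the stated probability each of the $d+1$ averages $\frac1{n'}\sum_j\omega_j\psi_k(Z_j)$ is within $\xi$ of its mean. On this event, $\lambda_j=\omega_j/\sum_l\omega_l$ satisfies
\[\sum_j\lambda_j\psi_k(Z_j)\le\frac{1+\xi}{1-2\xi}\le\e^\delta.\qedhere\]
\end{proof}

\begin{lemma}
\label{le:lower}
For every $\delta\in(0,1)$ there is $p_0$ with the following property. If $p_0\le p_n\le6\log\log n$ and $\E S_{n,d_n}(\e^{-3\delta}\eta_{p_n})$ is bounded away from $0$ and $\infty$, then w.h.p.
\[N_{n,d_n}(p_n)\ge S_{n,d_n}(\e^{-3\delta}\eta_{p_n}).\]
\end{lemma}

\begin{proof}
Let $h=\e^{-3\delta}\eta_p$ and $\vartheta=\e^{-2\delta}(qb_p)^p$. By \eqref{eq:bp}, for large $p$,
\[h\le h_0,\qquad ph\le\vartheta<1,\qquad1\le b_p\le1/q.\]
Since $1\le2-\e^{-h}\le\e^h$, the assumption and \eqref{eq:ES} yield
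\begin{equation}
\label{eq:Lam}
\Lambda_n=\O(1),\qquad\Lambda_n^{-1}=\O(\e^{hd}).
\end{equation}
In particular, $p=\O(\log d)$. It is enough to show that
\begin{equation}
\label{eq:goal}
\P\{X_1\text{ is $p$-supported}\mid B_{12}(h)\}\to0.
\end{equation}
Indeed, the expected number of pairs $(i,j)$ for which $B_{ij}(h)$ occurs and $X_i$ is $p$-supported then tends to zero. By Lemma~\ref{le:pois}, w.h.p.\ different pairs counted by $S_{n,d}(h)$ have different first indices, and the claim follows.

For the rest of the proof we condition on $B_{12}(h)$. Put $x_k=X_{1k}$ and $V_k=\e^{-h}X_{2k}/X_{1k}$. The pairs $(x_k,V_k)$, $k\in[d]$, are i.i.d.\ in $(0,1)^2$, with density at most
\begin{equation}
\label{eq:dens}
\frac{\e^hx}{1-\e^{-h}/2}\le\e^h\cdot2x
\end{equation}
at the point $(x,v)$. The points $X_3,\ldots,X_n$ remain uniform and independent of these pairs. Define
\[y_k=\frac{\e^{\delta/p}}{qb_p}\,x_k(1-V_k^p)^{1/p}.\]
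Then $(1-\vartheta)X_{2k}^p\le x_k^pV_k^p$ and $\vartheta\e^\delta y_k^p=x_k^p(1-V_k^p)$. Consequently, if a probability vector $(\lambda_j)_{j\ge3}$ satisfies
\begin{equation}
\label{eq:target}
\sum_{j\ge3}\lambda_j(X_{jk}/y_k)^p\le\e^\delta,\qquad k\in[d],
\end{equation}
then $(1-\vartheta)X_2^p+\vartheta\sum_{j\ge3}\lambda_jX_j^p\preceq X_1^p$, and $X_1$ is not $p$-supported. We obtain \eqref{eq:target} from Lemma~\ref{le:mix} with a product density.

For $y>0$, define a density $f_y$ on $[0,1]$ as follows, and let $\zeta_y$ have this density. If $y\ge1$, let $f_y=1$. If $y<1$, let $f_y(z)$ be proportional to $\exp\bigl(-\frac1p(z/\tilde y)^p\bigr)$, where $\tilde y=\min\{y,p^{-2/p}\}$. In the second case, $\frac1p(\zeta_y/\tilde y)^p$ is distributed as $W\sim\mathsf{Gamma}(1/p,1)$ conditioned on $W\le T$, where $T=1/(p\tilde y^p)\ge p$. By \eqref{eq:bint},
\begin{equation}
\label{eq:logf}
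\log f_y(\zeta_y)=\log\frac1{\tilde yb_p}+\frac1p-\frac1p\Bigl(\frac{\zeta_y}{\tilde y}\Bigr)^p-\log\P\{W\le T\}.
\end{equation}
We have $\E W=1/p$ and $\E W^2=(p+1)/p^2$, and conditioning on $W\le T$ decreases both moments. Hence, for all $y>0$,
\begin{equation}
\label{eq:mom}
\E(\zeta_y/y)^p\le1,\qquad\E(\zeta_y/y)^{2p}\le p+1.
\end{equation}
Further, $\P\{W>T\}\le p^{-2}$ and
\[\frac1p-\E(W\mid W\le T)\le\E\bigl(W\one\{W>T\}\bigr)\le\frac{\E W^2}T\le\frac2{p^2}.\]
Thus \eqref{eq:logf} gives, for all $y>0$ and large $p$,
\begin{gather}
\label{eq:ent}
\E\log f_y(\zeta_y)\le\log^+\frac1{yb_p}+\frac{2\log p}p\one\{p^{-2/p}<y<1\}+\frac4{p^2},\\
\label{eq:ent2}
\E\bigl(\log f_y(\zeta_y)\bigr)^2\le C\Bigl(1+\log^+\frac1y\Bigr)^2,
\end{gather}
where $\log^+=\max\{\log,0\}$ and $C$ is an absolute constant.

Given $X_1$ and $X_2$, let $\zeta$ have the density $f(z)=\prod_kf_{y_k}(z_k)$. Under the joint law of $(X_1,X_2,\zeta)$, the variable $\log f(\zeta)$ is a sum of $d$ i.i.d.\ terms. The right-hand sides of \eqref{eq:ent} and \eqref{eq:ent2} are non-negative. By \eqref{eq:dens}, at the cost of a factor $\e^h$, we may therefore average them over $y=y_1$ as if $x_1$ and $V_1$ were independent, with $-\log x_1$ exponential of rate $2$ and $V_1$ uniform. Under this law, $G=-\frac1p\log(1-V_1^p)$ satisfies
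\[\E G=\frac1p\sum_{j\ge1}\frac1{j(jp+1)}\le\frac2{p^2},\]
and so
\[\E\log^+\frac1{y_1b_p}\le\E\log^+\frac{q\e^{-\delta/p}}{x_1}+\E G\le\frac{\log2}2\,\e^{-2\delta/p}+\frac2{p^2}.\]
Since the density of $-\log x_1$ is at most $2$, the event $\{p^{-2/p}<y_1<1\}$ has probability at most $4(\log p)/p$. Altogether, for large $p$ each term of $\log f(\zeta)$ has mean at most
\[\e^h\Bigl(\frac{\log2}2\,\e^{-2\delta/p}+\frac{6+8\log^2p}{p^2}\Bigr)\le\frac{\log2}2-\frac\delta{2p}.\]
Its second moment is bounded by an absolute constant, by \eqref{eq:ent2} and the inequality $\log^+(1/y_1)\le-\log x_1-\log(1-V_1)$.

Put $M=2^{d/2}\e^{-\delta d/(4p)}$. Chebyshev's inequality gives $\P\{f(\zeta)>M\}=\O\bigl(p^2/(\delta^2d)\bigr)\to0$. By Markov's inequality, w.h.p.
\[\P\{f(\zeta)>M\mid X_1,X_2\}\le\delta/5.\]
For such $X_1$ and $X_2$, apply Lemma~\ref{le:mix} to $X_3,\ldots,X_n$, with $\psi_k(z)=(z_k/y_k)^p$ and $v=p+1$, as \eqref{eq:mom} permits. By \eqref{eq:Lam}, for large $p$,
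\[\frac Mn=\Lambda_n^{-1/2}\e^{-\delta d/(4p)}=\O\bigl(\e^{-\delta d/(8p)}\bigr).\]
As $p=\O(\log d)$, we get $dpM/n\to0$. Hence w.h.p.\ \eqref{eq:target} has a solution, which proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
We begin with (ii). Here $\Lambda_n\to2^{-c}$, $p_n\to\infty$, and $p_n\le6\log\log n$ for large $n$. Since $q^{\alpha\log\log n}=1/\log n$,
\[d_n\eta_{p_n}\to\beta\e^{1-\gamma}q^t=\tau.\]
Write $S(a)=S_{n,d_n}(a\eta_{p_n})$. By \eqref{eq:ES}, $\E S(a)\to2^{-c}\e^{a\tau}$ for every $a\ge0$. Fix $\delta\in(0,1)$. By Lemmas~\ref{le:upper} and~\ref{le:lower}, w.h.p.\ both $N_{n,d_n}(p_n)$ and $S(1)$ lie between $S(\e^{-3\delta})$ and $S(\e^{2\delta})$. Hence
\[\limsup_{n\to\infty}\P\{N_{n,d_n}(p_n)\ne S(1)\}\le2^{-c}\bigl(\exp(\e^{2\delta}\tau)-\exp(\e^{-3\delta}\tau)\bigr).\]
Letting $\delta\to0$ shows that $N_{n,d_n}(p_n)=S(1)$ w.h.p. The first part of Lemma~\ref{le:pois} gives $n-K_{n,d_n}=S(0)$ w.h.p. By its second part, $\bigl(S(0),S(1)-S(0)\bigr)$ converges to a pair of independent Poisson variables with means $2^{-c}$ and $2^{-c}(\e^\tau-1)$. This proves (ii).

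For (i) and (iii), use the monotonicity of $L_{n,d}(p)$ in $p$ to compare $p_n$ with $\alpha\log\log n+t$ for a fixed $t$. The claims follow from (ii), since $\tau\to\infty$ as $t\to-\infty$ and $\tau\to0$ as $t\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
Choose $\delta\in(0,1)$ with $\e^{-3\delta}>1-\eps$ and $\e^{2\delta}<1+\eps$, and set $h_n^-=\e^{-3\delta}\eta_{p_n}$, $h_n^+=\e^{2\delta}\eta_{p_n}$. By \eqref{eq:betah}, we can take $p_0$ so large that Lemmas~\ref{le:upper} and~\ref{le:lower} apply, $h_n^+\le h_0$, and
\[\beta+(1-\eps)\Delta_{p_n}\le\beta(h_n^-)\le\beta(h_n^+)\le\beta+(1+\eps)\Delta_{p_n}.\]

Suppose first that $p_n\le\bar p_n=6\log\log n$. In case (ii), we have $\Lambda_n\to0$, and $\E S_{n,d_n}(h_n^+)\to0$ by \eqref{eq:ES}. Lemma~\ref{le:upper} gives the claim. In case (i), fix $\ell\in\N$ and let $d_n'=\lfloor\beta(h_n^-)\log n\rfloor-\ell$, so that $d_n\le d_n'$ for large $n$. By \eqref{eq:ES},
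\[\tfrac12(3/2)^\ell\le\E S_{n,d_n'}(h_n^-)\le2^{\ell+1}.\]
Monotonicity in the dimension and Lemmas~\ref{le:lower} and~\ref{le:pois} now yield, for each $r\in\N$,
\begin{equation}
\label{eq:diverge}
\liminf_{n\to\infty}\P\{N_{n,d_n}(p_n)\ge r\}\ge\P\bigl\{\Pois\bigl(\tfrac12(3/2)^\ell\bigr)\ge r\bigr\}.
\end{equation}
Letting $\ell\to\infty$ proves (i).

It remains to consider the indices $n$ with $p_n>\bar p_n$. Since $6>\alpha$, along them $\Delta_{p_n}\log n\le\Delta_{\bar p_n}\log n\to0$. In case (i), $d_n-\beta\log n\to-\infty$, and $N_{n,d_n}(p_n)\ge n-K_{n,d_n}\toP\infty$ by \cite[Theorem~2.1(i)]{IJ26}. In case (ii), the assumption also holds with $\bar p_n$ in place of $p_n$, so $N_{n,d_n}(p_n)\le N_{n,d_n}(\bar p_n)\toP0$.
\end{proof}

\section{Proof of Theorem \ref{thm:3}}

Here mixtures of two points suffice. For $\vartheta\in(0,1)$ and $x,y\in(0,1)$, let $\pi_\vartheta(x,y)$ be the Lebesgue measure of
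\[\{z\in(0,1)\colon(1-\vartheta)\varphi(y)+\vartheta\varphi(z)\le\varphi(x)\}.\]
We enlarge the triangle $\{y\le x\}$ while keeping $\pi_\vartheta$ close to $1$ on average.

\begin{lemma}
\label{le:D}
There are $\vartheta\in(0,1)$ and a Borel set $D\subset\{(x,y)\in(0,1)^2\colon y\le\e^{h_0}x\}$ of area $a>1/2$ such that
\[\frac1a\int_D\log\frac1{\pi_\vartheta(x,y)}\d x\d y<\frac14.\]
\end{lemma}

\begin{proof}
Let $D_\vartheta=\{y\le x\}\cup D_\vartheta'$, where
\[D_\vartheta'=\{(x,y)\in(0,1)^2\colon x<y\le\e^{h_0}x,\ \pi_\vartheta(x,y)\ge1/4\}.\]
Being monotone, $\varphi$ has a continuity point $t\in(1/2,1)$. As $\varphi(1/4)<\varphi(t)$, we have $(1-\vartheta)\varphi(y)+\vartheta\varphi(1/4)<\varphi(x)$ for all $(x,y)$ close enough to $(t,t)$. Hence $D_\vartheta'$ has positive area for every $\vartheta$.

As $\vartheta\to0$, $\pi_\vartheta(x,y)$ tends to $0$ if $y>x$ and to $1$ if $y<x$. The first fact shows that the area of $D_\vartheta'$ tends to zero, and the integrand is at most $\log4$ on this set. On $\{y\le x\}$ we have $\pi_\vartheta(x,y)\ge x$, so the integral over this triangle tends to zero by dominated convergence. It remains to take $D=D_\vartheta$ with $\vartheta$ small.
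\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3}]
Take $\vartheta$, $D$ and $a$ from Lemma~\ref{le:D}, and put $\beta'=-2/\log a$. Since $1/2<a\le1-\e^{-h_0}/2<0.505$, we have $\beta<\beta'<3$. Fix $\ell\in\N$ and work in dimension $d=\lfloor\beta'\log n\rfloor-\ell$, which is at least $d_n$ for large $n$. Let
\[C_{ij}=\{(X_{ik},X_{jk})\in D\text{ for all }k\in[d]\},\qquad S=\sum_{i\ne j}\one_{C_{ij}}.\]
Then $\E S=n(n-1)a^d$ lies between $\frac12(3/2)^\ell$ and $2^{\ell+1}$. By Lemma~\ref{le:pois}, the law of $S$ is asymptotically Poisson, and w.h.p.\ the pairs counted by $S$ have distinct first indices.

Condition on $C_{12}$. By the law of large numbers, w.h.p.
\[\prod_{k=1}^d\pi_\vartheta(X_{1k},X_{2k})\ge\e^{-d/4}\ge n^{-3/4}.\]
Given $X_1$ and $X_2$, this product is the probability of each of the $n-2$ independent events
\[\{(1-\vartheta)\varphi(X_2)+\vartheta\varphi(X_l)\preceq\varphi(X_1)\},\qquad l\ge3.\]
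So w.h.p.\ one of them occurs, and \eqref{eq:dual} gives $\P\{X_1\text{ is $\varphi$-supported}\mid C_{12}\}\to0$. As $\E S$ is bounded, $N_{n,d}(\varphi)\ge S$ w.h.p. By monotonicity in the dimension, \eqref{eq:diverge} holds for $N_{n,d_n}(\varphi)$, and we let $\ell\to\infty$.
\end{proof}

\section{Proof of Theorem \ref{thm:4}}

For $p=1$ we use a different mechanism: a point can be unsupported because of its own position, without a distinguished partner. Part (i) will follow from Lemma~\ref{le:mix}. For (ii), we first reduce the problem to volumes of convex hulls and then estimate these volumes. Let $v_k$ be the expected volume of the convex hull of $n-1$ independent uniform points in $[0,1]^k$, and put $v_0=1$.

The reduction counts the orthants met by a convex set, an idea that goes back to \cite{L83}. A set $A\subset[d]$ is \emph{shattered} by $\mathcal F\subset\{-1,1\}^d$ if every element of $\{-1,1\}^A$ is the restriction of an element of $\mathcal F$. By Pajor's lemma (\cite{P85}; see also \cite{ARS02}), every $\mathcal F$ shatters at least $\#\mathcal F$ sets, the empty set included.

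\begin{lemma}
\label{le:orth}
For all $n\ge2$ and $d\ge1$,
\[\P\{X_1\text{ is not $1$-supported}\}\le2^{-d}\sum_{k=0}^d\binom dkv_k.\]
\end{lemma}

\begin{proof}
Let $P=\conv\{X_2,\ldots,X_n\}$. Let $\mathcal F$ consist of those $\sigma\in\{-1,1\}^d$ for which some $z\in P$ satisfies $\sigma_k(z_k-X_{1k})\le0$ for all $k$. By \eqref{eq:dual}, the probability in question is $\P\{(1,\ldots,1)\in\mathcal F\}$. By the reflection symmetries of the cube, it equals $2^{-d}\,\E\#\mathcal F$.

If $\mathcal F$ shatters a non-empty set $A$, then the projection of $X_1$ onto $\R^A$ lies in that of $P$. Otherwise there would be $u\in\R^A$ with $\sum_{k\in A}u_k(z_k-X_{1k})>0$ for all $z\in P$, and no $\sigma\in\mathcal F$ could satisfy $\sigma_ku_k\ge0$ for all $k\in A$. Thus $A$ is shattered with probability at most $v_{\#A}$, and Pajor's lemma completes the proof.
\end{proof}

\begin{lemma}
\label{le:vol}
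For all $n\ge3$, $k\ge0$ and $s>0$,
\[v_k\le\e\,n^s\Bigl(\int_0^1\e^{-sI(x)}\d x\Bigr)^k.\]
\end{lemma}

\begin{proof}
We may assume that $k\ge1$. Let $Z$ be uniform in the centered cube $[-\frac12,\frac12]^k$. Its Cram\'er transform $\Phi(x)=\sum_lI(x_l+\frac12)$ is convex, vanishes at the origin, is continuous in the open cube and tends to infinity at the boundary. Hence $Q_0=\{\Phi\le\log n\}$ is a convex body with the origin in its interior.

Let $Q\supset Q_0$ be a convex body with support function $h_Q$. We claim that, for every unit vector $u$ and $r\ge1$,
\begin{equation}
\label{eq:cap}
\P\{\langle u,Z\rangle\ge rh_Q(u)\}\le n^{-r}.
\end{equation}
We may suppose that this half-space meets the open cube. Then there is $\theta>0$ such that the mean $x$ of the law of $Z$ tilted by $\e^{\theta\langle u,z\rangle}$ satisfies $\langle u,x\rangle=rh_Q(u)$. The probability in \eqref{eq:cap} is at most $\E\e^{\theta\langle u,Z-x\rangle}=\e^{-\Phi(x)}$. Since $x/r$ is not an interior point of $Q_0$, convexity gives $\Phi(x)\ge r\Phi(x/r)\ge r\log n$, and \eqref{eq:cap} follows. Integrating over $r$, we get
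\[\E\bigl(\langle u,Z\rangle-h_Q(u)\bigr)_+\le\frac{h_Q(u)}{n\log n}\le\frac{h_Q(u)}n.\]

Let $\sigma_Q$ be the surface area measure of $Q$. Then
\begin{gather*}
\vol(Q)=\frac1k\int h_Q(u)\,\sigma_Q(\mathrm du),\\
\vol\bigl(\conv(Q\cup\{z\})\bigr)-\vol(Q)=\frac1k\int\bigl(\langle u,z\rangle-h_Q(u)\bigr)_+\,\sigma_Q(\mathrm du).
\end{gather*}
For a polytope, these formulas add up the volumes of pyramids over all facets and over the facets visible from $z$, respectively. They extend to convex bodies by the weak continuity of $\sigma_Q$; see \cite[Sections~4.2 and~5.1]{S14}. Consequently,
\[\E\vol\bigl(\conv(Q\cup\{Z\})\bigr)\le(1+1/n)\vol(Q).\]
Starting from $Q_0$ and adding the $n-1$ points one at a time, we obtain $v_k\le\e\vol(Q_0)$. Finally, $\vol(Q_0)\le n^s\,\E\e^{-s\Phi(Z)}$ by Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:4}]
By symmetry, $\int_0^1\e^{-sI(x)}\d x=2m(s)-1$. Lemmas~\ref{le:orth} and~\ref{le:vol} thus give
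\[\E N_{n,d}(1)\le\e\,n^{1+s}m(s)^d,\qquad s>0.\]
Together with \eqref{eq:beta1}, this proves (ii).

For (i), by monotonicity it suffices to take $d=\lfloor b\log n\rfloor$ with $0<b<\beta_1$. Put $\kappa=1/\beta_1$ and choose $\delta\in(0,1)$ with $\kappa+3\delta<1/b$. Let $J(x)=I(\min\{x,1/2\})$, so that $m(s)=\int_0^1\e^{-sJ(x)}\d x$, and set
\[\mathcal G=\Bigl\{x\in(0,1)^d\colon\sum_kJ(x_k)<(\kappa+\delta)d\Bigr\}.\]
By Cram\'er's theorem \cite[Theorem~2.2.3]{DZ98},
\[\liminf_{d\to\infty}\frac1d\log\vol(\mathcal G)\ge-\sup_{s\ge0}\bigl(-s\kappa-\log m(s)\bigr)\ge-\kappa,\]
where the last step uses $-\log m(s)\le(1+s)\kappa$. Hence the number of sample points in $\mathcal G$ is binomial with mean tending to infinity. By Markov's inequality, it is now enough to prove that
\begin{equation}
\label{eq:unif}
\sup_{x\in\mathcal G}\P\{X_1\text{ is $1$-supported}\mid X_1=x\}\to0.
\end{equation}

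For $y\in(0,1)$, let $f_y$ now denote the density on $[0,1]$ proportional to $\e^{-\theta(y)z}$, with $\theta(y)\ge0$ chosen so that its mean is $\min\{y,1/2\}$. Let $\zeta_y$ have this density. Then $\E\log f_y(\zeta_y)=J(y)$ and $J'(y)=-\theta(y)$. Comparison with the exponential distribution gives $\theta(y)\le1/y$ and
\[\Var\log f_y(\zeta_y)\le\E\bigl(\theta(y)\zeta_y\bigr)^2\le2.\]
The tail of $\zeta_y$ is log-concave, so $\P\{\zeta_y>z+z'\}\le\P\{\zeta_y>z\}\P\{\zeta_y>z'\}$ for $z,z'\ge0$. Integrating over $z$ and $z'$ yields $\E\zeta_y^2\le2(\E\zeta_y)^2\le2y^2$.

Fix $x\in\mathcal G$ and put $y_k=\e^{-\delta}x_k$. The bound on $\theta$ gives $J(y_k)\le J(x_k)+\delta$. Let $\zeta$ have the density $f(z)=\prod_kf_{y_k}(z_k)$. Then $\log f(\zeta)$ has mean at most $(\kappa+2\delta)d$ and variance at most $2d$. With $M=\e^{(\kappa+3\delta)d}$, we get $\P\{f(\zeta)>M\}\le2/(\delta^2d)\le\delta/5$ for large $n$. Apply Lemma~\ref{le:mix} to $X_2,\ldots,X_n$ with $\psi_k(z)=z_k/y_k$ and $v=2$. With probability $1-\O(dM/n)$, uniformly in $x$, there is a probability vector $(\lambda_j)$ such that $\sum_{j\ge2}\lambda_jX_j\preceq x$. Since $(\kappa+3\delta)b<1$, we have $dM/n\to0$, and \eqref{eq:unif} follows from \eqref{eq:dual}.
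\end{proof}

\begin{thebibliography}{99}

\bibitem{ARY21}
N.~Alon, K.~Rudov, and L.~Yariv, \emph{Dominance solvability in random games}, arXiv:2105.10743 (2021).

\bibitem{ARS02}
R.~P. Anstee, L.~R\'onyai, and A.~Sali, \emph{Shattering news}, Graphs Combin. \textbf{18} (2002), 59--73.

\bibitem{AGG89}
R.~Arratia, L.~Goldstein, and L.~Gordon, \emph{Two moments suffice for Poisson approximations: the Chen--Stein method}, Ann. Probab. \textbf{17} (1989), 9--25.

\bibitem{BF88}
I.~B\'ar\'any and Z.~F\"uredi, \emph{On the shape of the convex hull of random points}, Probab. Theory Related Fields \textbf{77} (1988), 231--240.

\bibitem{BIJM26}
C.~Bhattacharjee, A.~Ilienko, B.~Jin, and I.~Molchanov, \emph{From Gaussian to stable and back: Non-Pareto points in growing dimension}, arXiv:2611.01096 (2026).

\bibitem{BB95}
B.~Bollob\'as and G.~Brightwell, \emph{Random high-dimensional orders}, Adv. in Appl. Probab. \textbf{27} (1995), 161--184.

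\bibitem{B93}
T.~B\"orgers, \emph{Pure strategy dominance}, Econometrica \textbf{61} (1993), 423--430.

\bibitem{B76}
V.~J. Bowman, \emph{On the relationship of the Tchebycheff norm and the efficient frontier of multiple-criteria objectives}, Multiple Criteria Decision Making, Lecture Notes in Econom. and Math. Systems, vol.~130, Springer, 1976, pp.~76--86.

\bibitem{BGP24}
S.~Brazitikos, A.~Giannopoulos, and M.~Pafis, \emph{Half-space depth of log-concave probability measures}, Probab. Theory Related Fields \textbf{188} (2024), 309--336.

\bibitem{CD18}
S.~Chatterjee and P.~Diaconis, \emph{The sample size required in importance sampling}, Ann. Appl. Probab. \textbf{28} (2018), 1099--1135.

\bibitem{DZ98}
A.~Dembo and O.~Zeitouni, \emph{Large deviations techniques and applications}, 2nd ed., Springer, 1998.

\bibitem{DT09}
D.~L. Donoho and J.~Tanner, \emph{Counting faces of randomly projected polytopes when the projection radically lowers dimension}, J. Amer. Math. Soc. \textbf{22} (2009), 1--53.

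\bibitem{DFM92}
M.~E. Dyer, Z.~F\"uredi, and C.~McDiarmid, \emph{Volumes spanned by random points in the hypercube}, Random Structures Algorithms \textbf{3} (1992), 91--106.

\bibitem{G79}
W.~B. Gearhart, \emph{Compromise solutions and estimation of the noninferior set}, J. Optim. Theory Appl. \textbf{28} (1979), 29--47.

\bibitem{GGT21}
B.~Grechuk, A.~N. Gorban, and I.~Y. Tyukin, \emph{General stochastic separation theorems with optimal bounds}, Neural Networks \textbf{138} (2021), 33--56.

\bibitem{IJ26}
A.~Ilienko and B.~Jin, \emph{Pareto points in growing dimensions}, arXiv:2603.18698 (2026).

\bibitem{L83}
J.~Lawrence, \emph{Lopsided sets and orthant-intersection by convex sets}, Pacific J. Math. \textbf{104} (1983), 155--173.

\bibitem{L96}
D.~Li, \emph{Convexification of a noninferior frontier}, J. Optim. Theory Appl. \textbf{88} (1996), 177--196.

\bibitem{P85}
A.~Pajor, \emph{Sous-espaces $\ell_1^n$ des espaces de Banach}, Travaux en Cours, vol.~16, Hermann, 1985.

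\bibitem{P84}
D.~G. Pearce, \emph{Rationalizable strategic behavior and the problem of perfection}, Econometrica \textbf{52} (1984), 1029--1050.

\bibitem{S14}
R.~Schneider, \emph{Convex bodies: the Brunn--Minkowski theory}, 2nd ed., Cambridge University Press, 2014.

\bibitem{W16}
J.~Weinstein, \emph{The effect of changes in risk attitude on strategic behavior}, Econometrica \textbf{84} (2016), 1881--1902.

\end{thebibliography}

\end{document}
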